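# A Counting Proof of the Deterministic K-Identification Capacity of the Binary Symmetric Channel at Vanishing Target Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the capacity theorem of Dabbabi, Salariseddigh, Deppe and Boche for deterministic K-identification (DKI). The channel is binary symmetric with crossover probability $0<\varepsilon<\frac12$, codewords have Hamming weight at most $nA$ with $A>0$, and there are $K=2^{\kappa n}$ target messages. The capacity equals $H(\min\{A,\frac12\})$ at $\kappa=0$ and tends to this value as $\kappa\to0$, which is the limit taken in the original derivation. The error analysis consists of Chebyshev's inequality and one count of noise patterns, and it covers the whole range of $\kappa$ in the original statement. A separate argument shows that the limit cannot be dropped: for every fixed $0<\kappa<H(\min\{A,\frac12\})$, the capacity is strictly smaller.

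**Keywords:** deterministic K-identification, binary symmetric channel, Gilbert bound, Bhattacharyya bound.

## 1 Introduction

A receiver that waits for an alarm does not need to reconstruct the transmitted message. It needs a reliable answer to one yes/no question. Ahlswede and Dueck [1] showed that, if the question is whether one given message was sent, a randomized encoder can serve doubly exponentially many messages. Deterministic identification (DI) over a discrete memoryless channel allows only exponentially many, but its rate can exceed the Shannon capacity [2, 3, 4]. For the binary symmetric channel (BSC), the DI capacity is $1$ [2], and it is $H(A)$ under a weight constraint $A<\frac12$ [4].

### 1.1 Previous Results

In K-identification, introduced by Ahlswede [5], the receiver asks whether the message lies in a target set of size $K$ that is unknown to the sender. Dabbabi, Salariseddigh, Deppe and Boche [6] studied deterministic encoders for the BSC with $K=2^{\kappa n}$. Let $T_\varepsilon$ be the tangent to the binary entropy function $H$ at $\varepsilon$, and put

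$$
\bar H(A)=H\big(\min\{A,\tfrac12\}\big),\qquad
f(\beta)=(T_\varepsilon-H)\big((1-\beta)\varepsilon+\beta/2\big). \tag{1}
$$

Their main theorem [6, Th. 3] states that the DKI capacity is $\bar H(A)$ when $0\le\kappa<f(\beta)$ and $\beta>0$ is arbitrarily small. Their proof constructs codes of rate $\bar H(A)-H(\beta)$ and then lets $\beta\to0$, which also shrinks the range of $\kappa$. Its error analysis uses a double binomial sum and three lemmas on binomial tails. There is also a journal version [7]. We recall it as stating inner and outer bounds, but have not been able to compare with its text.

The closest later arguments concern $K=1$.

- Colomer, Deppe, Boche and Winter [8, 9] combine typical-set decoders with the Bhattacharyya coefficient. Their pairwise error bound includes the probability of atypical noise, which a union bound would multiply by $K$.
- Liu, Yao, Yan, Ma and Hu [10] treat the unconstrained BSC with the Gilbert bound and Hoeffding's inequality. Adding a union bound to their argument gives the shortest route to the limit formula that we know from the literature. At minimum distance $n\beta$ it allows $\kappa<2(1-2\varepsilon)^2\beta^2\log e$. This is less than $f(\beta)$ when $\varepsilon(1-\varepsilon)<\frac1{16}$ and $\beta$ is small.

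### 1.2 Contributions

Throughout, $0<\varepsilon<\frac12$, $A>0$ and $0\le\kappa<\bar H(A)$.

◇ **Short Proof.** For $0<\beta\le\frac12$ and $\kappa<f(\beta)$, we show that the capacity lies between $\bar H(A)-H(\beta)$ and $\bar H(A)$. Atypical noise is paid for once, outside the union bound, so Chebyshev's inequality suffices for it. What remains is a count of the noise patterns on the positions where two codewords differ. No binomial tail lemma or Hoeffding inequality is used, and no error exponents have to be balanced.

◇ **Larger Target Sets.** The same lines allow a range of $\kappa$ that is linear in $\beta$, whereas $f(\beta)$ is quadratic near $0$.

◇ **Necessity of the Limit.** If the theorem of [6] is read as an equality for a fixed $\kappa>0$, it is false. We prove this separately, and show that the loss in capacity has order $\kappa\log(1/\kappa)$ as $\kappa\to0$.

◇ **Origin of the Techniques.** The greedy codebook [11], the ball decoder and the distinct-codeword converse are as in [4, 6]. The pattern count is the classical Bhattacharyya estimate for the BSC [12], and restricting a union bound to typical noise is standard in coding theory [13]. The simplification comes from applying these two devices to the target set. In [6], the contribution of the differing positions is bounded by $1$ and the work is done on the common positions. We do the reverse. The proof that the limit is necessary combines the bitwise Fano argument familiar from random access codes [14] with Elias–Bassalygo double counting [15].

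### 1.3 Organization

Section 2 defines the model. Section 3 states the results, proves the capacity theorem in Sections 3.2 and 3.3, and proves the necessity of the limit in Section 3.4. Section 4 concludes.

### 1.4 Notations

Logarithms are to base $2$, and $[\![M]\!]=\{1,\dots,M\}$. We write $|\mathbf x|$ for Hamming weight and $d_{\rm H}$ for Hamming distance. Entropy and mutual information of random variables are $\mathsf H$ and $\mathsf I$. The tangent in (1) is

$$
T_\varepsilon(p)=H(\varepsilon)+(p-\varepsilon)\log\tfrac{1-\varepsilon}{\varepsilon}=-p\log\varepsilon-(1-p)\log(1-\varepsilon).
$$

Let $V(r)$ be the number of points in a Hamming ball of radius $r$ in $\{0,1\}^n$. For fixed $p>0$,

$$
V(np)=2^{n\bar H(p)+o(n)}. \tag{2}
$$

The Appendix contains the usual short proof.

## 2 System Model and Preliminaries

### 2.1 System Model

On input $\mathbf x\in\{0,1\}^n$, the channel outputs $\mathbf Y=\mathbf x\oplus\mathbf Z$. The bits of $\mathbf Z$ are independent and equal $1$ with probability $\varepsilon$. Inputs must satisfy $|\mathbf x|\le nA$, which is no restriction when $A\ge1$.

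### 2.2 DKI Coding for the BSC

We use the definitions of [6].

**Definition 1 (DKI code).** An $(n,M,K,e_1,e_2)$ code consists of codewords $\mathbf c_i$ of weight at most $nA$ and sets $\mathbb T_i\subseteq\{0,1\}^n$, for $i\in[\![M]\!]$. For a target set $\mathbb K\subseteq[\![M]\!]$, the receiver answers "yes" when $\mathbf Y\in\mathscr T_{\mathbb K}=\bigcup_{j\in\mathbb K}\mathbb T_j$. For every $\mathbb K$ of size $K$, we require

$$
\begin{aligned}
P_{e,1}(i,\mathbb K)&=\Pr(\mathbf c_i\oplus\mathbf Z\notin\mathscr T_{\mathbb K})\le e_1 &&\text{for all } i\in\mathbb K,\\
P_{e,2}(i,\mathbb K)&=\Pr(\mathbf c_i\oplus\mathbf Z\in\mathscr T_{\mathbb K})\le e_2 &&\text{for all } i\notin\mathbb K.
\end{aligned}
$$

**Definition 2 (Capacity).** A rate $R>0$ is achievable at target rate $\kappa$ if, for all $e_1,e_2>0$ and all large $n$, there is such a code with $M=\lfloor2^{nR}\rfloor$ and $K=\lfloor2^{\kappa n}\rfloor$. The supremum of the achievable rates is $\mathbb C_{\rm DKI}(\kappa)$.

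The definition has content only for $R>\kappa$, since otherwise $M\le K$. Section 3.3 shows that an achievable rate $R>\kappa$ is at most $\bar H(A)$. The standing assumption $\kappa<\bar H(A)$ therefore excludes only degenerate cases.

## 3 DKI Capacity of the BSC

### 3.1 Main Results

Define the positive constants

$$
b=-\log\big(2\sqrt{\varepsilon(1-\varepsilon)}\big),\qquad J=(1-2\varepsilon)\log\tfrac{1-\varepsilon}{\varepsilon}.
$$

**Theorem 1.** Let $0<\varepsilon<\frac12$, $A>0$, $0<\beta\le\frac12$ and $0\le\kappa<\bar H(A)$. If $\kappa<\beta b$, and in particular if $\kappa<f(\beta)$, then

$$
\bar H(A)-H(\beta)\;\le\;\mathbb C_{\rm DKI}(\kappa)\;\le\;\bar H(A). \tag{3}
$$

Consequently,

$$
\mathbb C_{\rm DKI}(0)=\lim_{\kappa\downarrow0}\mathbb C_{\rm DKI}(\kappa)=
\begin{cases}H(A),&A<\frac12,\\ 1,&A\ge\frac12.\end{cases} \tag{4}
$$

*Proof.* Since $T_\varepsilon$ is affine and $H$ is concave, $f$ is convex on $[0,1]$. Also $f(0)=0$ and $f(1)=T_\varepsilon(\frac12)-1=b$. Hence $f(\beta)\le\beta b$. The two bounds in (3) are proved for $\kappa<\beta b$ in Sections 3.2 and 3.3. Letting $\beta\to0$ gives (4). ∎

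Thus every rate below $\bar H(A)$ is achievable, for all sufficiently small $\beta$, throughout the range $0\le\kappa<f(\beta)$ of [6]. The next result shows that (3) cannot be replaced by an equality at any positive $\kappa$. It is not used in the proof of Theorem 1.

**Theorem 2.** Let $0<\varepsilon<\frac12$, $A>0$ and $0<\kappa<\bar H(A)$. For every $0<\alpha<\min\{\frac12,\kappa/J\}$,

$$
\mathbb C_{\rm DKI}(\kappa)\le\max\big\{\kappa,\ \bar H(A+\alpha)-H(\alpha)+J\alpha\big\}. \tag{5}
$$

In particular, $\mathbb C_{\rm DKI}(\kappa)<\bar H(A)$.

### 3.2 Lower Bound (Achievability Proof)

Fix $\kappa<\beta b$ and $0<R<\bar H(A)-H(\beta)$.

**Codebook Construction.** Take a maximal set of words of weight at most $nA$ whose pairwise distances exceed $n\beta$. By maximality, the balls of radius $n\beta$ around these words cover all words of weight at most $nA$. The set therefore has at least $V(nA)/V(n\beta)$ elements. By (2), this exceeds $2^{nR}$ for large $n$. Keep $M$ of them as $\mathbf c_1,\dots,\mathbf c_M$.

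**Encoding and Decoding.** Message $i$ is sent as $\mathbf c_i$. With $s=n^{2/3}$, set

$$
\mathbb T_j=\{\mathbf y: d_{\rm H}(\mathbf y,\mathbf c_j)\le n\varepsilon+s\}.
$$

**Error Analysis.** Suppose $\mathbf c_i$ is sent. Call the noise *typical* if $n\varepsilon-s\le|\mathbf Z|\le n\varepsilon+s$. By Chebyshev's inequality, it is atypical with probability at most $n/s^2=n^{-1/3}$. Typical noise gives $\mathbf Y\in\mathbb T_i$, so $P_{e,1}(i,\mathbb K)\le n^{-1/3}$ whenever $i\in\mathbb K$.

Now let $j\ne i$. The words $\mathbf c_i$ and $\mathbf c_j$ differ in $d>n\beta$ positions. If the noise flips $F$ of these positions, then

$$
d_{\rm H}(\mathbf Y,\mathbf c_j)=|\mathbf Z|+d-2F.
$$

Hence typical noise can put $\mathbf Y$ in $\mathbb T_j$ only if $F\ge d/2-s$. There are $2^d$ noise patterns on these $d$ positions. Since $\varepsilon<\frac12$, each pattern with at least $d/2-s$ flips has probability at most $\varepsilon^{d/2-s}(1-\varepsilon)^{d/2+s}$. Therefore

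$$
\Pr(\mathbf Z\text{ typical},\ \mathbf Y\in\mathbb T_j)\le2^d\,\varepsilon^{d/2-s}(1-\varepsilon)^{d/2+s}=2^{-bd}\Big(\frac{1-\varepsilon}{\varepsilon}\Big)^{s}.
$$

For $i\notin\mathbb K$, sum this over $j\in\mathbb K$ and add the probability of atypical noise once:

$$
P_{e,2}(i,\mathbb K)\le n^{-1/3}+K\,2^{-\beta bn}\Big(\frac{1-\varepsilon}{\varepsilon}\Big)^{s}. \tag{6}
$$

Since $K\le2^{\kappa n}$, $\kappa<\beta b$ and $s=o(n)$, this tends to $0$, uniformly in $i$ and $\mathbb K$. So $R$ is achievable. ∎

### 3.3 Upper Bound (Converse Proof)

Let $R>\kappa$ be achievable, and take a code with $e_1,e_2<\frac12$ and $n$ so large that $M>K$. For any $i\ne j$, some target set contains $i$ but not $j$. The receiver then answers "yes" with probability above $\frac12$ under $\mathbf c_i$ and below $\frac12$ under $\mathbf c_j$. Thus $\mathbf c_i\ne\mathbf c_j$. It follows that $M\le V(nA)$, and (2) gives $R\le\bar H(A)$.

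This completes the proof of Theorem 1. ∎

**Remark 1.** If $\log K=o(n)$, then (6) tends to $0$ for every $\beta>0$, and the converse applies to every $R>0$. The capacity is therefore exactly $\bar H(A)$ for constant or subexponential $K$.

### 3.4 Upper Bound for a Fixed Target Rate (Proof of Theorem 2)

The idea is that a receiver who is told $K$ candidates can recover each bit of the codeword with one query. This limits the number of codewords in a small ball.

Let $R>\kappa$ be achievable. Choose $0<\eta<\frac12$ so small that

$$
\gamma:=J\alpha+H(\eta)<\kappa.
$$

Take a code with $e_1=e_2=\eta$ and $n$ so large that $M\ge2K$ and $2^{n\gamma}<K$. By Section 3.3, its codewords are distinct.

**Step 1: A ball of radius $n\alpha$ contains at most $2^{n\gamma}$ codewords.** Let $\mathbf u$ be the center. Let $S$ be a nonempty set of at most $K$ messages whose codewords lie in the ball. Let $\mathbf X$ be uniform on these codewords, and let $\mathbf Y=\mathbf X\oplus\mathbf Z$.

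For a position $t$, extend $\{i\in S:c_{i,t}=1\}$ to a target set using messages outside $S$. This is possible because $M\ge2K$. The answer for this target set equals $X_t$ with probability at least $1-\eta$. By Fano's inequality for a binary variable [16],

$$
\mathsf H(\mathbf X\mid\mathbf Y)\le\sum_{t=1}^n\mathsf H(X_t\mid\mathbf Y)\le nH(\eta).
$$

Next, put $p_t=\Pr(X_t\ne u_t)$, so that $\sum_tp_t\le n\alpha$. Since $H$ lies below its tangent $T_\varepsilon$,

$$
\mathsf H(Y_t)=H\big(\varepsilon+(1-2\varepsilon)p_t\big)\le H(\varepsilon)+Jp_t.
$$

Hence $\mathsf I(\mathbf X;\mathbf Y)\le\sum_t\mathsf H(Y_t)-nH(\varepsilon)\le nJ\alpha$. Adding the two bounds gives

$$
\log|S|=\mathsf H(\mathbf X\mid\mathbf Y)+\mathsf I(\mathbf X;\mathbf Y)\le n\gamma.
$$

This excludes $|S|=K$, so the ball contains fewer than $K$ codewords. We may then take $S$ to consist of all of them, which proves the claim.

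**Step 2: Double counting.** Count the pairs $(i,\mathbf u)$ with $d_{\rm H}(\mathbf c_i,\mathbf u)\le n\alpha$. In each such pair, $|\mathbf u|\le n(A+\alpha)$. Step 1 therefore gives

$$
M\,V(n\alpha)\le2^{n\gamma}\,V\big(n(A+\alpha)\big).
$$

By (2), $R\le\bar H(A+\alpha)-H(\alpha)+J\alpha+H(\eta)$. Letting $\eta\to0$ proves (5).

Finally, as $\alpha\to0$, we have $\bar H(A+\alpha)-\bar H(A)=O(\alpha)$ because $A>0$, while $H(\alpha)/\alpha\to\infty$. So the right side of (5) is below $\bar H(A)$ for small $\alpha$. ∎

**Remark 2.** Sections 3.3 and 3.4 do not use the fact that $\mathscr T_{\mathbb K}$ is a union. Both upper bounds hold when each target set has its own arbitrary decoder.

**Remark 3.** For small $\kappa>0$, letting $\beta\downarrow\kappa/b$ in (3) and $\alpha\uparrow\kappa/J$ in (5) gives

$$
\bar H(A)-H(\kappa/b)\le\mathbb C_{\rm DKI}(\kappa)\le\bar H(A+\kappa/J)-H(\kappa/J)+\kappa.
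$$

For fixed $\varepsilon$ and $A$, the loss $\bar H(A)-\mathbb C_{\rm DKI}(\kappa)$ is thus $\Theta(\kappa\log(1/\kappa))$ as $\kappa\to0$. For example, take $\varepsilon=0.1$, $A=1$ and $\kappa=0.01<f(0.1)$. Then $0.89<\mathbb C_{\rm DKI}(\kappa)<0.98$.

## 4 Summary and Future Directions

The DKI capacity of the BSC at vanishing target rate follows from a maximal packing, Chebyshev's inequality and the count leading to (6). The resulting value $\bar H(A)$ is attained at $\kappa=0$ and at no $\kappa$ in $(0,\bar H(A))$. We leave two questions open.

- **Exact Trade-off.** Determine $\mathbb C_{\rm DKI}(\kappa)$ for $\kappa>0$. Already the coefficient of $\kappa\log(1/\kappa)$ in the loss is only confined here to the interval $[1/J,\,1/b]$.
- **Other Decoders.** Decide whether decoders adapted to the whole target set achieve higher rates than unions of fixed sets.

## Appendix: Volume of the Hamming Ball

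We prove (2). If $p\ge\frac12$, then $2^{n-1}\le V(np)\le2^n$, since every word or its complement has weight at most $n/2$.

If $p<\frac12$, let $k=\lfloor np\rfloor$ and $q=k/n$, with $n$ so large that $k\ge1$. Draw $n$ independent bits, each equal to $1$ with probability $q$. Every word of weight at most $k$ has probability at least $2^{-nH(q)}$, with equality at weight $k$. Hence $V(np)\le2^{nH(q)}$.

The ratio of the probabilities of weights $l+1$ and $l$ is $\frac{(n-l)q}{(l+1)(1-q)}$, which is at least $1$ exactly when $l<k$. So $k$ is the most likely of the $n+1$ weights, and $V(np)\ge\binom nk\ge2^{nH(q)}/(n+1)$. Since $q\to p$, (2) follows. ∎
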